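# DOUBLY LOGARITHMIC STABILITY OF THE PROX-DUAL REGULARIZATION ALGORITHM FOR CONVEX GENERALIZED FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prox-dual algorithm of El Haffari and Roubi converges to a dual solution of a convex generalized fractional program, even when there are many. We determine how far this limit can move when the starting point and the subproblems are perturbed by a total amount $\varepsilon$. We assume compactness and Slater's condition. We fix the regularization parameter, bounds $\delta<\Delta$ on the denominators, an initial radius and a Lipschitz constant of the dual function. The worst-case displacement is then of exact order $(\log\log(1/\varepsilon))^{-1/2}$. This order is reached by linear fractional programs in five variables, which depend on $\varepsilon$. For a fixed problem with a weak sharp dual maximum, the displacement is $O((\log(1/\varepsilon))^{-\gamma})$ for every $\gamma<\frac12\log_2\frac{\Delta}{\Delta-\delta}$, and this threshold cannot be raised.

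*2020 Mathematics Subject Classification.* 90C32, 90C31, 49M29.

*Key words and phrases.* Generalized fractional programs, Dinkelbach-type algorithms, proximal point algorithm, stability, lower bounds.

## 1. Introduction.

We consider the generalized fractional program
$$(P)\qquad \lambda_*=\inf_{x\in X}\ \max_{1\le i\le m}\frac{f_i(x)}{g_i(x)},$$
where $X\subset\mathbb R^n$, the denominators are positive, and the convexity and compactness assumptions of Section 2 hold.

Dinkelbach-type methods reduce $(P)$, or its dual, to a sequence of parametric problems ([4], [3]). Gugat [7] added a proximal term to cope with non-unique solutions, and inexact versions were developed in [12] and [13]. El Haffari and Roubi ([5], [6]) regularized the dual method. They proved in [5] that the whole dual sequence converges if the square roots of the tolerances are summable.

The regularized method therefore selects one dual solution, and it is natural to ask whether this selection is stable. For the classical proximal point algorithm it is. The proximal map is nonexpansive [11], so the limit moves by at most the initial perturbation plus the sum of the errors. The aim of this paper is to find the best estimate of this kind that can be added to the convergence theorem of [5].

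The answer is very different from the classical one. Each iterate determines the parameter of the next subproblem, and through this feedback one iteration can replace an error by its square root. We show that, despite this, a perturbation of size $\varepsilon$ moves the limit by $O((\log\log(1/\varepsilon))^{-1/2})$, uniformly over problems with given bounds. We then construct linear fractional programs that reach this order, however close to one the ratio $\Delta/\delta>1$ of the denominator bounds may be.

For a fixed problem, the $O$ can be replaced by $o$, and in general by nothing better. The growth assumption of [5] removes one logarithm, and for weak sharp maxima we find the critical exponent. A fixed linear fractional program is Hölder stable.

To our knowledge, the stability of the limit has not been studied for these methods. The closest results concern first-order methods. Ahn et al. [1] bound the deviation between two runs under inexact oracles. Exponential growth of an initial perturbation was shown by Attia and Koren [2] for Nesterov's method, and by Vansover-Hager et al. [14] for mirror descent. Our examples use a chain of amplifiers, as in [2], and a clock coordinate, as in [14]. The amplification here has a different source and is doubly exponential.

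## 2. Preliminaries.

We work in the setting of [5]. Thus $X=\{x\in S\mid h(x)\le0\}$, where $S$ is compact and convex, $h:\mathbb R^n\to\mathbb R^r$ has convex components, and all data are continuous. We assume (C3) and one of (C1), (C2).

**(C1)** On $S$, the $f_i$ are convex and the $g_i$ are concave and positive. On $X$, the $f_i$ are nonnegative.

**(C2)** On $S$, the $f_i$ are convex and the $g_i$ are affine and positive.

**(C3)** Some $x\in\operatorname{ri}S$ satisfies $h(x)\le0$, with strict inequality for the non-affine components.

Let $\Sigma$ be the unit simplex of $\mathbb R^m$ and $\Gamma=\Sigma\times\mathbb R^r_+$. For $u=(y,z)\in\Gamma$, put
$$d(u)=\min_{x\in S}\frac{y^\top f(x)+z^\top h(x)}{y^\top g(x)},\qquad G(\lambda,u)=\min_{x\in S}\{y^\top(f(x)-\lambda g(x))+z^\top h(x)\}.$$
By ([3], Proposition 1), the maximum of $d$ over $\Gamma$ is attained and equals $\lambda_*$. We write $\Gamma^*$ for the set of maximizers and $E(u)=\lambda_*-d(u)$ for the gap. The function $d$ is Lipschitz on bounded subsets of $\Gamma$, because the ratios defining it have uniformly bounded gradients there.

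Fix $\alpha>0$ and numbers $0<\delta<\Delta$ such that $\delta\le g_i\le\Delta$ on $S$ for all $i$. Set
$$\kappa=\Delta/\delta,\qquad \theta=(\Delta-\delta)/\alpha .$$
By ([5], Proposition 1 and Lemma 3.1), $G(\lambda,\cdot)$ is concave and, for $\lambda\le\lambda'$,
$$G(d(u),u)=0,\qquad \delta(\lambda'-\lambda)\le G(\lambda,u)-G(\lambda',u)\le\Delta(\lambda'-\lambda).\tag{1}$$

Let $T_\lambda u$ be the maximizer of $G(\lambda,\cdot)-\alpha\|\cdot-u\|^2$ over $\Gamma$. Its optimality condition is
$$G(\lambda,\bar u)\le G(\lambda,T_\lambda u)+2\alpha\langle T_\lambda u-u,\ \bar u-T_\lambda u\rangle\qquad\forall \bar u\in\Gamma.\tag{2}$$
When $\lambda=d(u)$, we denote the maximizer by $Tu$ and the maximum by $H(u)$.

**Algorithm 2.1** ([5], Algorithm 3.1). Let $\eta_k\ge0$ satisfy $\sum_k\sqrt{\eta_k}<\infty$.

1. Choose $u_0\in\Gamma$ and set $k=0$.
2. Put $d_k=d(u_k)$ and find $u_{k+1}\in\Gamma$ with
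$$G(d_k,u_{k+1})-\alpha\|u_{k+1}-u_k\|^2\ge\max\{0,H(u_k)-\eta_k\}.$$
3. Increase $k$ by one and return to 2.

Under (C1), [5] initializes with $d_0=0$. We always take $d_0=d(u_0)$, as its convergence proofs do.

We call $\{u_k\}$ a *run*, and an *exact run* if all $\eta_k$ vanish. Put $\xi_k=\sqrt{\eta_k/\alpha}$. By ([5], Lemma 4.1, inequality (18) and Theorem 4.6), every run satisfies
$$E(u_{k+1})\le E(u_k),\qquad \|u_{k+1}-Tu_k\|\le\xi_k,\qquad u_k\to u_\infty\in\Gamma^*.\tag{3}$$
Since $G(\lambda_*,\cdot)\le0$, a run that enters $\Gamma^*$ is constant from then on.

## 3. The comparison of two runs.

We measure the distance between $u,u'\in\Gamma$ by
$$W(u,u')=\big(\|u-u'\|^2+\theta\max\{E(u),E(u')\}\big)^{1/2}.$$

**Lemma 3.1.** *For all $u,u'\in\Gamma$ and $\lambda,\lambda'\in\mathbb R$,*
$$\|T_\lambda u-T_{\lambda'}u'\|^2\le\|u-u'\|^2+\theta|\lambda-\lambda'|.$$

*Proof.* Let $\lambda\le\lambda'$, $p=T_\lambda u$ and $p'=T_{\lambda'}u'$. Write (2) for $(\lambda,u)$ with $\bar u=p'$, and for $(\lambda',u')$ with $\bar u=p$. Adding these gives
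$$2\alpha\langle (p-p')-(u-u'),\,p-p'\rangle\le[G(\lambda,p)-G(\lambda',p)]-[G(\lambda,p')-G(\lambda',p')].$$
The left side is at least $\alpha\|p-p'\|^2-\alpha\|u-u'\|^2$. By (1), the right side is at most $(\Delta-\delta)(\lambda'-\lambda)$. □

The next lemma adapts estimates from [8] and ([5], Lemma 4.5). What matters here is that the comparison point need not be optimal.

**Lemma 3.2.** *Let $\{u_k\}$ be a run. If $\bar u\in\Gamma$ and $E(\bar u)\le E(u_{k+1})$, then*
$$\Big(W(u_{k+1},\bar u)^2+\frac\delta\alpha\big(E(u_{k+1})-E(\bar u)\big)\Big)^{1/2}\le W(u_k,\bar u)+2\xi_k.\tag{4}$$
*Consequently, for $u_*\in\Gamma^*$ and $N\ge0$,*
$$W(u_N,u_*)^2+\frac\delta\alpha N E(u_N)\le\Big(W(u_0,u_*)+2\sum_k\xi_k\Big)^2.\tag{5}$$

*Proof.* Write $E_k=E(u_k)$. Inequality (2) can be written as
$$G(d_k,\bar u)\le H(u_k)+\alpha\|\bar u-u_k\|^2-\alpha\|\bar u-Tu_k\|^2.$$
By (1) and Step 2,
$$G(d_k,\bar u)\ge\delta(E_k-E(\bar u)),\qquad H(u_k)\le G(d_k,u_{k+1})+\eta_k\le\Delta(E_k-E_{k+1})+\eta_k.$$
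Therefore
$$\|Tu_k-\bar u\|^2+\theta E_{k+1}+\frac\delta\alpha(E_{k+1}-E(\bar u))\le W(u_k,\bar u)^2+\xi_k^2.$$
Taking square roots and using (3) gives (4).

With $\bar u=u_*$, (4) shows that $\big(W(u_k,u_*)^2+\frac\delta\alpha\sum_{j=1}^kE_j\big)^{1/2}$ increases by at most $2\xi_k$ at iteration $k$. As $\{E_j\}$ is nonincreasing, (5) follows. □

We now compare two runs at different indices, in the spirit of the two-index estimates for implicit schemes [10]. The indices are matched according to the dual values.

**Proposition 1.** *For any two runs $\{u_k\}$, $\{u'_k\}$ and any $N\ge0$,*
$$\|u_\infty-u'_\infty\|\le W(u_N,u'_N)+2\sum_{k\ge N}(\xi_k+\xi'_k).$$

*Proof.* We build a path of index pairs $(k,l)$ starting at $(N,N)$. Suppose that $E(u'_l)\le E(u_k)$. In the opposite case, exchange the roles of the two runs.

If $E(u'_l)\le E(u_{k+1})$, move to $(k+1,l)$. By (4), $W$ increases by at most $2\xi_k$.

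Otherwise, move to $(k+1,l+1)$. Both new gaps are then at most $E(u'_l)$, and Lemma 3.1 gives
$$\|Tu_k-Tu'_l\|^2+\theta E(u'_l)\le W(u_k,u'_l)^2.$$
By (3), $W$ increases by at most $\xi_k+\xi'_l$.

Each error is charged at most once, so $\|u_k-u'_l\|$ obeys the stated bound along the whole path. If both indices tend to infinity, we pass to the limit. If, say, $l$ is eventually constant, then $E(u'_l)\le E(u_{k+1})\to0$. Hence $u'_l\in\Gamma^*$ and $u'_l=u'_\infty$, and we pass to the limit in $k$. □

## 4. Stability and modulus of stability of Algorithm 2.1.

Let $u_*\in\Gamma^*$ and $R>0$. Two runs form an *$\varepsilon$-pair* if
$$W(u_0,u_*)\le R,\qquad W(u'_0,u_*)\le R,\qquad \|u_0-u'_0\|+\sum_k(\xi_k+\xi'_k)\le\varepsilon .$$
We always suppose $0<\varepsilon\le R/2$. By (5), both runs stay in the compact set
$$U=\{u\in\Gamma\mid\|u-u_*\|\le2R\}.$$

For a fixed problem, and fixed $u_*$ and $R$, let $\omega_P(\varepsilon)$ be the supremum of $\|u_\infty-u'_\infty\|$ over all $\varepsilon$-pairs. Given $\alpha,\delta,\Delta,R$ and $L>0$, let $\omega(\varepsilon)$ be the supremum of $\omega_P(\varepsilon)$ over all problems of Section 2, of any size, and all $u_*$ for which $d$ is $L$-Lipschitz on $U$. Finally, put
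$$\Lambda(\varepsilon)=\log_2\log_2(1/\varepsilon).$$

**Lemma 4.1.** *Let $d$ be $L$-Lipschitz on $U$ and let $A=4(4R+\theta L)$. Every $\varepsilon$-pair satisfies*
$$\|u_N-u'_N\|\le A(\varepsilon/A)^{2^{-N}}\qquad\forall N\ge0.$$

*Proof.* Let $D_k=\max\{\varepsilon,\|u_k-u'_k\|\}$, so that $D_0=\varepsilon\le D_k\le4R$. Lemma 3.1 and (3) give
$$D_{k+1}\le\sqrt{(4R+\theta L)D_k}+\varepsilon\le\sqrt{AD_k},$$
and we conclude by induction. □

For small $\varepsilon$, take $\ell=\ln(A/\varepsilon)$ and $N=\lfloor\log_2(\ell/(\ln\ell)^2)\rfloor$. Then $N\sim\Lambda(\varepsilon)$. Proposition 1 and Lemma 4.1 yield
$$\|u_\infty-u'_\infty\|\le\sqrt{\theta\max\{E(u_N),E(u'_N)\}}+A\exp(-(\ln\ell)^2)+2\varepsilon.\tag{6}$$
The last two terms tend to zero faster than any power of $1/\ell$.

**Theorem 4.2.** *We have*
$$\limsup_{\varepsilon\to0}\ \omega(\varepsilon)\sqrt{\Lambda(\varepsilon)}\le R\sqrt{\kappa-1}.$$
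*For every fixed problem, $\omega_P(\varepsilon)=o(\Lambda(\varepsilon)^{-1/2})$.*

*Proof.* By (5), both runs satisfy $\theta E(u_N)\le(\kappa-1)(R+2\varepsilon)^2/N$. The first assertion follows from (6).

Now fix the problem, and put $V(u)=(\operatorname{dist}(u,\Gamma^*)^2+\theta E(u))^{1/2}$. We have $u_k\in U$ and $E(u_k)\le4\alpha R^2/(\delta k)$. By compactness of $U$ and continuity of $E$, there are numbers $c_k\to0$, independent of the pair, with $V(u_k)\le c_k$. Apply (5) from the index $k=\lfloor N/2\rfloor$, using the solution nearest to $u_k$. This gives
$$\theta E(u_N)\le2(\kappa-1)(c_k+2\varepsilon)^2/N,$$
and (6) proves the second assertion. □

We next consider two growth conditions.

**(H)** There are $K,\rho>0$ such that $-G(\lambda_*,u)\ge K\operatorname{dist}(u,\Gamma^*)^2$ for all $u\in\Gamma$ with $\operatorname{dist}(u,\Gamma^*)\le\rho$.

**(H1)** There is $K_1>0$ such that $-G(\lambda_*,u)\ge K_1\operatorname{dist}(u,\Gamma^*)$ for all $u\in\Gamma$.

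The first is the assumption used in [5] to obtain linear convergence. The second says that the maximum is weak sharp. It holds when $G(\lambda_*,\cdot)$ is polyhedral, as in the proof of ([5], Proposition 5).

**Theorem 4.3.** *Under (H), $\omega_P(\varepsilon)=O((\ln(1/\varepsilon))^{-\gamma})$ for every*
$$\gamma<\tfrac12\log_2\frac1q,\qquad\text{where}\quad q=1-\frac{\delta K}{\Delta(K+\alpha)}.$$
*Under (H1), the same estimate holds for every $\gamma<\gamma_*:=\frac12\log_2\frac{\Delta}{\Delta-\delta}$.*

*Proof.* Choose $k_0$ such that $c_k\le\rho$ for $k\ge k_0$. For these $k$, (H) and (1) give $V(u_k)^2\le(\Delta/K+\theta)E(u_k)$. Moreover,
$$1+\frac{\delta/\alpha}{\Delta/K+\theta}=\frac1q.$$
So (4), with $\bar u$ the solution nearest to $u_k$, gives $V(u_{k+1})\le\sqrt q\,(V(u_k)+2\xi_k)$. Hence
$$\sqrt{\theta E(u_N)}\le2Rq^{(N-k_0)/2}+2\varepsilon\qquad(N\ge k_0).\tag{7}$$
In (6) we have $2^{-N}\le2(\ln\ell)^2/\ell$, which proves the first assertion. Condition (H1) implies (H) for every $K$, with $\rho=K_1/K$. Taking $K$ large proves the second. □

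**Proposition 2.** *If $f,g,h$ are affine and $S$ is a polytope, then $\omega_P(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma>0$ that depends on the problem, $\alpha$ and $U$.*

*Proof.* Here $G(\lambda,u)=\min_ja_j(\lambda)^\top u$ for finitely many affine maps $a_j$. By Lemma 3.1, $T_\lambda u$ is continuous on $d(U)\times U$, so its norm is bounded there by some $c$.

Consider the affine subspace defined by $\sum_i y_i=1$, by the sign constraints active at $T_\lambda u$, and by the equality of the pieces active at $T_\lambda u$. For an active $j$, the point $T_\lambda u$ is the projection of $u+a_j(\lambda)/(2\alpha)$ onto this subspace.

There are finitely many active patterns. For each, outside finitely many values of $\lambda$, either the subspace is always empty or the projection has the form $\bar u\mapsto Q(\lambda)\bar u+b(\lambda)$ with $Q$ and $b$ rational. The orthogonal projector $Q$ is bounded, so it has no real pole. When the pattern occurs, $\|b(\lambda)\|\le c$, because $b(\lambda)$ is the point of least norm of the subspace. This confines $\lambda$ to a compact set free of poles of $b$.

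Thus, for each $u\in U$, the interval $d(U)$ is covered by finitely many closed sets on which $\lambda\mapsto T_\lambda u$ is Lipschitz, with a constant independent of $u$. The map is therefore Lipschitz on the whole interval with that constant (compare [9]). Together with Lemma 3.1, this shows that $T$ is Lipschitz on $U$, with a constant $L_T\ge2$.

It follows that $\|u_N-u'_N\|\le L_T^N\varepsilon$. Since (H1) holds, we conclude by Proposition 1 and (7), with $N=\lfloor\frac12\log_{L_T}(1/\varepsilon)\rfloor$. □

## 5. Worst-case examples.

We now show that Theorem 4.2 and the exponent $\gamma_*$ are sharp. Multiplying $f,h,\alpha,\eta_k$ by one positive constant, and $g$ by another, leaves the runs, $\xi_k$ and $W$ unchanged, and only rescales $L$. We may therefore suppose that
$$\alpha=\tfrac12,\qquad\delta=1,\qquad\Delta=\kappa.$$
All our examples have $m=1$, so we identify $u$ with $z$.

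A *model* is a function
$$\Phi(e,z)=\sup\{c-be+p^\top z\mid(c,b,p)\in F\},$$
where $F\subset\mathbb R\times[1,\kappa]\times\mathbb R^r$ is bounded and $\Phi(0,z)\ge\Phi(0,0)=0$ for $z\ge0$. A *step* of $\Phi$ is a triple $(e,z,z^+)$ with nonnegative entries such that
$$\Phi(e,z)=0,\qquad z-z^+\in\partial_z\Phi(e,z^+).$$
For $\sigma>0$, the function $\sigma^2\Phi(e/\sigma^2,z/\sigma)$ is again a model, with steps $(\sigma^2e,\sigma z,\sigma z^+)$.

**Lemma 5.1.** *Let $\Phi$ be a model, $R>0$ and $c_0=2rR+1$. There is a problem $(P)$ in $r+2$ variables, with one ratio, affine $f,g,h$ and $1\le g\le\kappa$ on $S$, which satisfies (C2), (C3), $\lambda_*=0$, $0\in\Gamma^*$ and*
$$-G(-e,z)=\max\Big\{\Phi(e,z),\ \sum_jz_j-c_0-\kappa e\Big\}.\tag{8}$$
*The set $S$ is a polytope if $F$ is finite. With $u_*=0$, the following hold.*

1. *On $U$, $E(z)$ is the zero of $\Phi(\cdot,z)$, and $d$ is Lipschitz with constant $\sup_F\|p\|$.*
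2. *If $(e,z,z^+)$ is a step and $W(z,0)\le R$, then $Tz=z^+$.*
3. *If $p_j\le0$ throughout $F$, then the $j$th coordinate is nondecreasing along every exact run with $W(z_0,0)\le R$.*

*Proof.* Let $S$ be the closed convex hull of $F$ and the point $(-c_0,\kappa,(1,\dots,1))$. For $x=(c,b,p)$, set $f(x)=-c$, $g(x)=b$ and $h(x)=-p$. This gives (8) and (C2). We have $h<0$ at the added point, hence at nearby points of $\operatorname{ri}S$, so (C3) holds. Since $G(0,z)\le G(0,0)=0$ on $\Gamma$, we get $\lambda_*=0$ and $0\in\Gamma^*$.

For $e\ge0$ and $z\in U$, the second term in (8) is at most $-1-\kappa e$, while $\Phi(e,z)\ge-\kappa e$. So the second term is strictly inactive. In particular $E(z)=\sup_F(c+p^\top z)/b$ on $U$, which proves 1.

If $W(z,0)\le R$, then $Tz\in U$ by (5). Thus $Tz$ is the unique minimizer of $\Phi(E(z),\cdot)+\frac12\|\cdot-z\|^2$ over $\mathbb R^r_+$, which proves 2. Its optimality condition gives $Tz-z\ge-p$ for some $p\in\partial_z\Phi(E(z),Tz)$, which proves 3. □

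The following function, which we call a *switch*, turns a change $\tau$ in the parameter into a displacement of order $\sqrt\tau$.

**Lemma 5.2.** *Let $\bar e\ge\zeta>0$, $\beta,\tau>0$ and $0\le a\le a^+$, with $(a^+)^2\le\beta\tau/2$. Writing $t=\bar e-e$, define*
$$C(e,w)=\max\big\{\beta(\zeta-2t),\ \ \beta(\zeta-t-\tau/2)-(a^+-a)w,\ \ 0\big\}-2\beta e .$$
*In each affine piece of $C$, the coefficient of $e$ lies in $[-2\beta,0]$ and that of $w$ is nonpositive. For $e,w\ge0$:*

1. $-2\beta e\le C(e,w)\le0$;
2. *if $t\le\tau/2$ or $t\ge\zeta$, then $C(e,w)=C(e,0)$ and $0\in\partial_wC(e,w)$;*
3. *if $\tau\le t\le\zeta/2$, then $a-a^+\in\partial_wC(e,a^+)$.*

*Proof.* Since $\zeta-t\le e$, each term of the maximum is at most $2\beta e$. This gives 1. The second term minus the first equals
$$\beta(t-\tau/2)-(a^+-a)w.$$
This is nonpositive if $t\le\tau/2$, and the second term itself is nonpositive if $t\ge\zeta$. Hence 2 holds. In case 3 the first term is nonnegative, and at $w=a^+$ the difference is at least $\beta\tau/2-(a^+)^2\ge0$. So the second term is active. □

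We now chain $N$ switches. Put $\nu=\kappa-1$ and
$$\mu=\frac{\nu}{8\kappa},\qquad M=N^{3/4},\qquad \chi=\sqrt{\frac{\mu\nu}{2N}},\qquad e_k=3N-k,$$
$$\tau_N=\frac{3\nu}4,\qquad\tau_{N-j}=\mu\,2^{-2^j-j}\ \ (1\le j\le N),\qquad a_k=\frac{\tau_k}M,\qquad\beta_k=\frac{2a_{k+1}^2}{\tau_k}.$$
For $0\le k<N$, let $C_k$ be the switch with $(\bar e,\zeta,\beta,\tau,a,a^+)=(e_k,1,\beta_k,\tau_k,a_k,a_{k+1})$.

We have $\tau_{N-j+1}^2/\tau_{N-j}=\mu2^{2-j}$ for $j\ge2$, and $\tau_N^2/\tau_{N-1}$ does not depend on $N$. Hence $\bar\beta:=\sum_k\beta_k=O(N^{-3/2})$, and for large $N$,
$$2\bar\beta(3N+1)\le\nu/8.\tag{9}$$
For $z=(s,w,v)$, define
$$\Theta(e,z)=\kappa(s-Mw-e),$$
$$\Psi(e,z)=s-e-\frac{7\nu}8+\sum_{k<N}C_k(e,w)+\big[\mu(s-e+1-\mu)-\chi v\big]_+,$$
and $\Phi_N=\max\{\Theta,\Psi,-\kappa e\}$.

The piece $\Theta$ will determine the dual value, and $\Psi$ the proximal point. The coordinate $s$ is a clock, $w$ carries the perturbation, and $v$ starts to drift once the perturbation is large.

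**Proposition 3.** *For large $N$, $\Phi_N$ is a model with finitely many pieces, all with $\|p\|\le2\kappa M$. Consider the list*
$$z_k=(e_k,0,0)\qquad(-1\le k\le3N)$$
*and the list*
$$z'_k=(e_k,a_k,0)\quad(0\le k\le N),\qquad z'_{N+i}=(2N-(1+\mu)i,\ a_N,\ i\chi)\quad(1\le i\le N).$$
*If $z=(s,w,v)$ and $z^+$ are consecutive points of one list and $e=s-Mw$, then $(e,z,z^+)$ is a step. More precisely,*
$$\Phi_N(e,z)=\Theta(e,z)=0,\qquad\Phi_N(e,z^+)=\Psi(e,z^+)\ge-\kappa,\qquad z-z^+\in\partial_z\Psi(e,z^+).$$

*Proof.* The pieces of $\Psi$ have $1\le b\le1+2\bar\beta+\mu\le\kappa$, and the coordinates of their vectors $p$ are bounded in absolute value by $1+\mu$, $a_N$ and $\chi$. Also $\Psi(0,0)\le\mu-7\nu/8<0$. This proves the first assertion.

Along each list, $s-Mw$ decreases by at least $1$ at each move. It is nonnegative on the first list. On the second it is at least $(1-\mu)N-\tau_N$, which exceeds $\kappa+1$ for large $N$.

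At $(e,z)$ we have $\Theta=0$ and $0\le s-e\le3\nu/4$. Hence
$$\Psi(e,z)\le\tfrac34\nu-\tfrac78\nu+\mu\kappa=0,$$
and $\Phi_N(e,z)=0$.

At $(e,z^+)$, both $\Theta$ and $-\kappa e$ are at most $-\kappa$. In the three cases below, $s^+-e$ equals $-1$, $\tau_k-1$ and $\tau_N-1-\mu$ respectively, so it is at least $-1$. By (9),
$$\Psi(e,z^+)\ge-1-\tfrac78\nu-\tfrac18\nu=-\kappa.$$
It remains to check the subgradient, using Lemma 5.2.

*Case 1: $z=z_k$.* For the switch $C_j$, $t=k-j$ is an integer, so part 2 applies. The expression in brackets equals $-\mu^2<0$. We obtain the subgradient $(1,0,0)$.

*Case 2: $z=z'_k$ with $k<N$.* Now $t=k-j+\tau_k$, where $0<\tau_k\le\mu/8$. Part 3 applies to $C_k$ and part 2 to the other switches. The expression in brackets equals $\mu(\tau_k-\mu)<0$. We obtain $(1,a_k-a_{k+1},0)$.

*Case 3: $z=z'_k$ with $N\le k<2N$.* All switches have $t\ge1$. The expression in brackets equals
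$$\mu(\tau_N-2\mu)-\chi v^+\ge\mu\nu/2-N\chi^2=0.$$
We obtain $(1+\mu,0,-\chi)$.

In each case the subgradient is $z-z^+$. □

**Theorem 5.3.** *For all $\alpha,R,L>0$ and $0<\delta<\Delta$,*
$$\frac{R(\kappa-1)}{12\sqrt\kappa}\le\liminf_{\varepsilon\to0}\omega(\varepsilon)\sqrt{\Lambda(\varepsilon)}\le\limsup_{\varepsilon\to0}\omega(\varepsilon)\sqrt{\Lambda(\varepsilon)}\le R\sqrt{\kappa-1}.$$
*The lower bound already holds for linear fractional programs with $n=5$, $m=1$ and $r=3$. One may require in addition either that both runs be exact, or that they start at the same point and only one tolerance be nonzero.*

*Proof.* The upper bound is Theorem 4.2. For small $\varepsilon$, let
$$N=\lceil\Lambda(\varepsilon)\rceil,\qquad\sigma=R\big((3N+1)^2+\theta(3N+1)\big)^{-1/2}\sim\frac R{3N}.$$
Apply Lemma 5.1 to $\sigma^2\Phi_N(e/\sigma^2,z/\sigma)$. The Lipschitz constant $2\kappa M\sigma$ tends to zero, so it is eventually less than $L$. The points $\sigma z_{-1}$, $\sigma z_0$ and $\sigma z'_0$ satisfy $W(\cdot,0)\le R$, and
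$$\|\sigma z_0-\sigma z'_0\|=\sigma a_0\le2^{-2^N}\le\varepsilon.$$

By Proposition 3, the exact run from $\sigma z_0$ reaches $0$ and stays there. The exact run from $\sigma z'_0$ passes through $\sigma z'_{2N}$, and its third coordinate never decreases. The distance between the limits is therefore at least
$$\sigma N\chi=\frac{\sigma\nu}4\sqrt{\frac N\kappa}\sim\frac{R\nu}{12\sqrt{\kappa\Lambda(\varepsilon)}}.$$

For the last assertion, start both runs at $\sigma z_{-1}$. At $e=e_{-1}$ every switch has $t<0$, so
$$\Phi_N(e_{-1},z'_0)=\Phi_N(e_{-1},z_0)\le-1.$$
Also $\|z'_0-z_{-1}\|^2=1+a_0^2\le2$. The objective of the first subproblem at $\sigma z'_0$ is thus nonnegative and within $(\sigma a_0)^2/2$ of its maximum. Step 2 accepts this point with $\xi_0=\sigma a_0$, and we continue exactly from there. □

By Proposition 2, these linear programs must depend on $\varepsilon$. We can combine them into a single problem with a non-polyhedral set $S$.

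**Theorem 5.4.** *Let $\alpha>0$, $0<\delta<\Delta$, and let $\varphi(\varepsilon)>0$ tend to $0$ with $\varepsilon$. There are a problem with $n=5$, $m=1$ and affine $f,g,h$, a point $u_*\in\Gamma^*$, a radius $R$ and a sequence $\varepsilon_i\to0$ such that*
$$\omega_P(\varepsilon_i)\ge\varphi(\varepsilon_i)\Lambda(\varepsilon_i)^{-1/2}.$$
*This holds even if only exact runs are allowed.*

*Proof.* Put $R_1=1$. Given $R_i$, choose an integer $N_i$, larger than the previous ones and than a constant depending on $\kappa$, such that $\varepsilon_i=2^{-2^{N_i}}$ satisfies $\varphi(\varepsilon_i)\le\nu R_i/(8\sqrt\kappa)$. Put $\sigma_i=R_i/N_i$ and $R_{i+1}=\sigma_i^2/(8\kappa)$.

With $\Theta$ and $\Psi$ built for $N=N_i$, define
$$\Omega_i(e,z)=\sigma_i^2\max\{\Theta,\Psi\}\big(e/\sigma_i^2,\ z/\sigma_i-(1,0,0)\big),\qquad\Phi=\max\{-\kappa e,\ \sup_i\Omega_i\}.$$
We have $\Omega_j(0,0)\le-\sigma_j^2$, and the pieces of $\Omega_j$ satisfy $\|p\|\le2\kappa R_j$. Hence
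$$\Omega_j(e,z)\le-\sigma_j^2-e+2\kappa R_j\|z\|\qquad(e\ge0).\tag{10}$$
The constant terms of the pieces are uniformly bounded by (9). So $\Phi$ is a model, and we apply Lemma 5.1 with $R^2=16+3\theta$.

Take a step of Proposition 3 for $N=N_i$ with $e\ge\kappa+1$. Transport it by $e\mapsto\sigma_i^2e$ and $z\mapsto\sigma_i(z+(1,0,0))$. At its two points,
$$\|z\|\le4R_i,\qquad e\ge(\kappa+1)\sigma_i^2,\qquad\Omega_i\ge-\kappa\sigma_i^2.$$
For $j\ne i$ we have $8\kappa R_iR_j\le\sigma^2_{\min\{i,j\}}$. So (10) gives $\Omega_j\le\sigma_i^2-e\le-\kappa\sigma_i^2$ at these points. Also $-\kappa e\le-\kappa\sigma_i^2$. Thus $\Phi=\Omega_i$ at both points, and the transported triple is a step of $\Phi$.

Start exact runs at the images of $z_0$ and $z'_0$. They form an $\varepsilon_i$-pair. With $k_1=\lceil\kappa\rceil+1$, the first reaches $\sigma_i(k_1+1,0,0)$, where the gap is $\sigma_i^2k_1$. By (5), its limit has norm at most $c\sigma_i$, with $c$ depending only on $\kappa$. The limit of the second has third coordinate at least $\frac14\sigma_i\nu\sqrt{N_i/\kappa}$.

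Since $N_i$ is large, the distance between the limits is at least $\nu R_i/(8\sqrt{\kappa N_i})$. As $\Lambda(\varepsilon_i)=N_i$, the result follows. □

**Theorem 5.5.** *Let $\alpha>0$, $0<\delta<\Delta$ and $\gamma>\gamma_*$. There is a problem with $n=4$, $m=1$ and affine $f,g,h$ which satisfies (H1) and has the following property. For some starting points $z_0$ and $z_0^i\to z_0$, the limits of the exact runs satisfy*
$$\|z^i_\infty-z_\infty\|\Big(\ln\frac1{\|z_0^i-z_0\|}\Big)^{\gamma}\longrightarrow\infty .$$
*In particular, neither (H) nor (H1) implies Hölder stability.*

*Proof.* Since $4^{-\gamma_*}=1-1/\kappa$, we can choose $q$ and $\hat\beta>0$ with
$$4^{-\gamma}<q<1-1/\kappa,\qquad\hat\beta\le(1-q)^2,\qquad1+4\hat\beta\le\kappa(1-q).$$
Let $e_k=q^k$, and let $0=N_0<N_1<\cdots$ be integers to be chosen. For $l=N_i\le k<N=N_{i+1}$, put
$$\beta_k=\frac{\hat\beta}{N^2},\qquad a_k=\frac{\beta_k}2\,q^{N2^{N-k-1}},\qquad a_k^+=\frac{\beta_k}2\,q^{N2^{N-k-2}}.$$
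Then $(a_k^+)^2=\beta_ka_k/2$, and $a_k^+=a_{k+1}$ for $l\le k<N-1$. Also $\sum_k\beta_k\le\hat\beta\sum_k(k+1)^{-2}\le2\hat\beta$.

Given $l=N_i$, we take $N=N_{i+1}$ so large that
$$\frac{a_l}{1-q}\le\frac{a_k}2\quad(k<l),\qquad a_{N-1}^+\big(\ln(1/a_l)\big)^\gamma\ge i.\tag{11}$$
This is possible. Indeed, as $N\to\infty$ we have $a_l\to0$, while the last product is at least a positive constant times $N^{-2}(2^\gamma\sqrt q)^N$.

Let $C_k$ be the switch with parameters $(e_k,(1-q)e_k,\beta_k,a_k,a_k,a_k^+)$. For $z=(s,w)$, put
$$\Theta=\kappa(s-w-e),\qquad\Psi=-e+[s-qe]_++\sum_{k\ge0}C_k(e,w),\qquad\Phi=\max\{\Theta,\Psi\}.$$
The coefficients of $C_k$ are $O(\beta_k)$. So $\Psi$ is the supremum of a bounded family of affine functions, with $1\le b\le1+q+4\hat\beta\le\kappa$. For $z\ge0$, $\Phi(0,z)=\max\{\kappa(s-w),s\}$. Hence $\Phi$ is a model.

Apply Lemma 5.1 with $R^2=2+\theta$. By (8), $\Gamma^*=\{0\}\times[0,c_0]$ and
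$$-G(0,z)\ge s+[w-c_0]_+\ge\operatorname{dist}(z,\Gamma^*),$$
so (H1) holds.

Fix $i$, with $l$ and $N$ as above. Let $w_k=a_l$ for $k\le l$, and $w_{k+1}=a_k^+$ for $l\le k<N$. Define
$$s_0=1,\qquad e'_k=s_k-w_k,\qquad s_{k+1}=qe'_k,\qquad z_k^i=(s_k,w_k).$$
We claim that $(e'_k,z_k^i,z_{k+1}^i)$ is a step for every $k<N$.

The differences $t_k=e_k-e'_k$ satisfy $t_0=w_0$ and $t_{k+1}=qt_k+w_{k+1}$. As $\{w_k\}$ is nondecreasing,
$$w_k\le t_k\le\frac{w_k}{1-q}\le\frac{1-q}2\,e_{k+1}\qquad(k<N).\tag{12}$$
Hence $e'_k\ge e_k/2$ and $w_k\le qe'_k$. It follows that
$$0\le s_k-s_{k+1}=(1-q)e'_k+w_k\le e'_k\le1.$$
Thus $\Psi\le0=\Theta$ at $(e'_k,z_k^i)$. At $(e'_k,z^i_{k+1})$,
$$\Theta\le-\kappa(1-q)e'_k\le-(1+4\hat\beta)e'_k\le\Psi .$$
At this point $[s-qe]_+$ is at its kink, so its subdifferential in $s$ is $[0,1]$ and contains $s_k-s_{k+1}$.

For the switch $C_j$ we have $t=e_j-e_k+t_k$. By (12), part 2 of Lemma 5.2 applies when $j\ne k$. By (11) and (12), it also applies when $j=k<l$. When $j=k\ge l$, part 3 applies. In all cases the switches supply the subgradient $w_k-w_{k+1}$ in $w$. This proves the claim.

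If all $w_k$ are replaced by $0$, the same verification works for every $k\ge0$, with part 2 applying to every switch. So the exact run from $z_0=(1,0)$ is $(q^k,0)$, and $z_\infty=0$.

On the other hand, $\|z_0^i-z_0\|=a_l\to0$ as $i\to\infty$. By part 3 of Lemma 5.1, the second coordinate of $z^i_\infty$ is at least $a_{N-1}^+$. The conclusion follows from (11). □

**Remark 1.** For $\kappa\ge2$, the two constants in Theorem 5.3 differ by a factor less than $17$. We have not determined the best dependence on $\kappa$ as $\kappa\to1$. For problems satisfying (H) with a given $K$, Theorems 4.3 and 5.5 place the critical exponent between $\frac12\log_2(1/q)$, with $q$ as in Theorem 4.3, and $\gamma_*$. These two bounds meet only in the limit $\alpha/K\to0$.
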